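\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\Ah}{\widehat{\mathcal{A}}}

\begin{document}
\begin{center}
{\Large\bf Linear screening for high-dimensional unimodal simulators with Gaussian inputs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}\noindent{\bf Abstract}\quad
Existing guarantees for the linear screening of a nonlinear simulator assume that every important input has a large linear coefficient. We remove this assumption for quasi-convex and quasi-concave simulators with $p$ independent Gaussian inputs. The method regresses the thresholded output on a linear and a quadratic function of each input. Call an input important if resampling it moves the output across some fixed threshold with probability at least $\tau$. Up to powers of $\log(1/\tau)$, we show that $\tau^{-6}\log p$ random runs give a list of $\tau^{-6}$ inputs that contains all the important ones. No sparsity, smoothness, or limit on interactions is needed. The exponent improves to $5$ at the cost of a power of $\log p_0$, where $p_0$ is the number of inputs on which the output depends. No method based on random runs has a smaller exponent, provided that $p_0$ may be of the order of the squared run size. The main tool is a stability theorem for the Gaussian Brunn--Minkowski inequality for convex sets. It bounds the measure of the symmetric difference, is independent of the dimension, and has the optimal exponent.

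\vspace{5mm}\noindent{\bf KEY WORDS:} Best linear approximation, Brunn--Minkowski inequality, convex influence, minimax run size, sensitivity analysis.

\section{Introduction}

A simulator with thousands of uncertain inputs can often be run only a few hundred times. One-factor-at-a-time designs (Morris 1991; Yu and Joseph 2026) then cost too much, since they use more runs than inputs. Li, Chen, and Xiong (2020) proposed to fit a linear model to the nonlinear output and screen with that model. Their proof of validity assumes that each active input has a large coefficient in the best linear approximation (BLA) of the simulator. As a safeguard they added a second stage with a quadratic basis function, and they showed that no basis works for all simulators. This leaves two questions. For which simulators is an important input forced to appear in these two coefficients? And could a more elaborate method save runs?

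Smoothness does not settle the first question, because selection among smooth functions can require a sample size exponential in the number of active inputs (Comminges and Dalalyan 2012). Shape restrictions do more. Xu, Chen, and Lafferty (2016) proved that an additive approximation of a smooth convex function omits no active variable, and Gamarnik and Gaudio (2019) studied monotone functions. In both papers the finite-sample selection bounds involve an additive or marginal signal whose size is assumed.

This paper answers both questions for unimodal simulators with Gaussian inputs. The class consists of the functions with convex level sets. It includes convex and log-concave outputs, all their monotone transformations, and the pass/fail output of a system with a convex safe region. We apply the two basis functions to indicators of the output, in the manner of inverse regression (Li 1991; Cook and Weisberg 1991; Zhu et al.\ 2011; Jiang and Liu 2014). We prove that the two coefficients control the whole effect of an input, including all its interactions. We also determine the minimax run size under random sampling, up to logarithmic factors, when many inputs may contribute to the output.

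The qualitative fact behind the method is known. Conditioning a Gaussian vector on a convex set reduces its variance in every direction on which the set depends. Vempala (2010) used this to learn convex sets, with bounds that depend on the number of relevant directions. De, Nadimpalli, and Servedio (2022) made it the basis of their convex influences. A quantitative version calls for stability in the Gaussian Brunn--Minkowski inequality, a case of the Pr\'ekopa--Leindler inequality. The $L_1$ stability theorems for the latter have constants that depend on the dimension (B\"or\"oczky and De 2021; Figalli, van Hintum, and Tiba 2025). Related dimension-free results, such as that of Courtade and Fathi (2020), use a transport distance. Passing from that distance to the symmetric difference through the Gaussian perimeter loses a power of the dimension, since a convex set in $\R^k$ can have perimeter of order $k^{1/4}$ (Ball 1993; Nazarov 2003). We know of no earlier bound on the symmetric difference that is both polynomial and free of the dimension.

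Our proof starts from the stochastic approach of Borell (2000) and Lehec (2013), which Eldan and Mikulincer (2020) used to study stability. It moves one set to the other by a drift that cannot see the future. The new step is that the worst case over all such drifts solves a control problem with a log-concave value function. A different stochastic game was used by van Handel (2018) to prove Ehrhard's inequality.

Section 2 states the geometric results. Section 3 gives the screening method and its run size. Section 4 gives the lower bound and some examples, and Section 5 is a discussion. All proofs are in the Appendix. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\section{Best linear approximation of a unimodal simulator}

Let $y=f(\x)$, where $\x=(x_1,\ldots,x_p)'$ is standard normal. Write $\gamma$ for the standard Gaussian measure in any dimension.

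\begin{assumption}\label{as:uni}
The Borel function $f$ depends on at most $p_0\leqslant p$ inputs. For every $t$, at least one of the sets $\{f>t\}$ and $\{f\leqslant t\}$ is convex.
\end{assumption}

The value $p_0=p$ is allowed. Let $\x^{(j)}$ be $\x$ with its $j$th coordinate drawn again independently. We measure the importance of input $j$ for a set $K$, and for $f$, by
\[
I_j(K)=P\{\one_K(\x)\neq\one_K(\x^{(j)})\},\qquad I_j(f)=\sup_t I_j(\{f>t\}).
\]
If $0\leqslant f\leqslant1$, then $E|f(\x)-f(\x^{(j)})|=\int_0^1I_j(\{f>t\})\,dt$. So the total Sobol' effect $T_j=\frac12E\{f(\x)-f(\x^{(j)})\}^2$ satisfies $2T_j\leqslant I_j(f)$, with equality for a binary output. A method that keeps the inputs with large $I_j(f)$ therefore keeps those with large total effect.

Define
\[
a_j(K)=E\{\one_K(\x)x_j\},\qquad b_j(K)=E\{\one_K(\x)(1-x_j^2)\}.
\]
The coefficients of input $j$ in the BLAs of $\one_K$ with the bases $x$ and $1-x^2$ are $a_j(K)$ and $b_j(K)/2$. If $K$ is convex and both are small, then the sections of $K$ at different values of $x_j$ have nearly the same measure. We need to deduce that they are nearly the same set.

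For convex sets $K$ and $L$ of positive measure, the Gaussian Brunn--Minkowski inequality says that
\[
\delta(K,L)=\log\frac{\gamma((K+L)/2)}{\sqrt{\gamma(K)\gamma(L)}}\geqslant0 .
\]
For $q\in[0,1]$ and $\eta\in(0,1]$ put
\[
\omega_k(q,\eta)=\max\left\{\frac{\eta^3}{\log^4(e/\eta)},\ \frac{q\,\eta^2}{\log^5(ek/\eta)}\right\},\qquad \omega_k(q,0)=0 .
\]

\begin{theorem}\label{th:bm}
If $K,L\subset\R^k$ are convex and $\gamma(K)\geqslant\gamma(L)>0$, then
\[
\gamma(K)\,\delta(K,L)\geqslant c\,\omega_k\big(\gamma(K),\gamma(K\triangle L)\big).
\]
\end{theorem}

In particular, if $\gamma(K)=\gamma(L)$ and $\eta=\gamma(K\triangle L)>0$, then in every dimension
\[
\gamma\left(\frac{K+L}{2}\right)\geqslant\gamma(K)+\frac{c\,\eta^3}{\log^4(e/\eta)} .
\]

\begin{theorem}\label{th:faith}
If $K\subset\R^p$ is convex and $\one_K$ depends on at most $k$ inputs, then for every $j$,
\[
|a_j(K)|+|b_j(K)|\geqslant c\,\omega_k\big(\gamma(K),I_j(K)\big).
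\]
\end{theorem}

Both theorems are sharp up to the logarithms. Let $0<h\leqslant r\leqslant1$. The intervals $K=[0,r]$ and $L=[h,r+h]$ have $\gamma(K)\asymp r$, $\gamma(K\triangle L)\asymp h$, and $\delta(K,L)\leqslant h^2/8$. The slab $K=\{|x_2+hx_1|\leqslant r\}$ has $\gamma(K)\asymp r$, $I_1(K)\asymp h$, $a_1(K)=0$, and $b_1(K)\asymp rh^2$. These examples attain the second term of $\omega_k$, and for $r=h$ they attain the first.

For symmetric $K$ we have $a_j(K)=0$, and $b_j(K)/\sqrt2$ is the convex influence of De, Nadimpalli, and Servedio (2022). Theorem \ref{th:faith} thus bounds the resampling influence by a power of the convex influence, uniformly in the dimension.

\section{Validity of linear screening}

\begin{assumption}\label{as:des}
The design points $\x_1,\ldots,\x_n$ are independent with law $\gamma$, and $y_i=f(\x_i)$.
\end{assumption}

We also consider \emph{contaminated runs}. In this variant each output is replaced, independently and with probability $1/2$, by an independent draw from a fixed unknown distribution. The experimenter is not told which outputs were replaced.

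Fix $\tau\in(0,1/2]$ and define
\begin{equation}\label{score}
\widehat S_j=\max_{z}\frac{\big|n^{-1}\sum_iz_ix_{ij}\big|+\big|n^{-1}\sum_iz_i(1-x_{ij}^2)\big|}{\big(\tau+n^{-1}\sum_iz_i\big)^{1/2}} .
\end{equation}
The maximum is over the vectors $z=(\one\{y_i>t\})_i$ and $z=(\one\{y_i\leqslant t\})_i$, $t\in\R$. Let $\Ah$ consist of the $M$ inputs with the largest scores, with ties broken arbitrarily. Once the outputs are sorted, computing all the scores takes $O(np)$ operations.

\begin{theorem}\label{th:up}
Let Assumptions \ref{as:uni} and \ref{as:des} hold, let $\beta\in(0,1)$, and put
\[
H=\min\left\{\tau^{-6}\log^{10}(e/\tau),\ \tau^{-5}\log^{12}(ep_0/\tau)\right\}.
\]
If $n\geqslant CH\log\{p/(\tau\beta)\}$ and $\min(p_0,CH)\leqslant M\leqslant p$, then with probability at least $1-\beta$, the set $\Ah$ contains every $j$ with $I_j(f)\geqslant\tau$. For contaminated runs the same holds with $H=\tau^{-6}\log^{10}(e/\tau)$.
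\end{theorem}

The theorem has no condition on the coefficients of the BLA. For fixed $\tau$ and $\beta$, it needs $O(\log p)$ runs and a list of bounded length, even if all $p$ inputs interact.

\section{Use of other methods and bases}

The next result covers every procedure, possibly randomized, that maps the data to a set of at most $M$ inputs. This includes best subset regression with any basis and methods that model interactions.

\begin{theorem}\label{th:low}
Let Assumption \ref{as:des} hold. Suppose that $\tau\leqslant c$, $p\geqslant CM$, $Cn^2\leqslant p_0\leqslant p$, and
\[
n\leqslant c\,\tau^{-5}\log(p/M).
\]
For every procedure there are a binary $f$ satisfying Assumption \ref{as:uni} and an input $j$ with $I_j(f)\geqslant\tau$ that is discarded with probability at least $1/2$. For runs contaminated by fair coin tosses, the same holds with $\tau^{-6}$ in place of $\tau^{-5}$.
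\end{theorem}

Let $n^*$ be the smallest run size at which some procedure keeps all the inputs with $I_j(f)\geqslant\tau$, with probability at least $3/4$, for every $f$ in Assumption \ref{as:uni}. Suppose that $\tau\leqslant c$, $C\tau^{-10}\log^2p\leqslant p_0\leqslant p$, and $CH\leqslant M\leqslant p^{3/4}$. Theorems \ref{th:up} and \ref{th:low} give
\[
c\,\tau^{-5}\log p\ \leqslant\ n^*\ \leqslant\ C\tau^{-5}(\log p)\log^{12}(ep_0/\tau).
\]
For contaminated runs, with the corresponding $H$ and with $p_0\geqslant C\tau^{-12}\log^2p$, they give $n^*\asymp\tau^{-6}\log p$ up to a factor $\log^{10}(e/\tau)$.

Three examples explain the form of the method. First, neither basis function can be dropped. The half-space $\{x_1\leqslant0\}$ has $b_1=0$, and the slab $\{|x_1|\leqslant1\}$ has $a_1=0$.

Second, the raw output is not enough. For small $h>0$, the function
\[
f(\x)=\tfrac12\one\{x_2\leqslant1-hx_1\}+\tfrac12\one\{x_2\leqslant-|1-hx_1|\}
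\]
is quasi-concave and has $I_1(f)\asymp h$. However, $E(f\mid x_1)=1/2$ whenever $x_1\leqslant1/h$. The covariance of $f$ with any function of $x_1$ of unit variance is therefore at most $e^{-1/(4h^2)}$.

Third, the input distribution matters. Under the uniform law on $[0,1]^2$, the convex set $\{x_1/2\leqslant x_2\leqslant(x_1+1)/2\}$ has $I_1=1/3$, and yet its indicator is independent of $x_1$. No marginal method detects this input. Our results apply to uniform inputs if the simulator is unimodal after the probit transformation of its inputs.

\section{Discussion}

For unimodal simulators with Gaussian inputs, the linear and quadratic bases detect every important input once the output is thresholded. In the range of Theorem \ref{th:low}, other methods can save only logarithmic factors.

We have not proved that the second term of $\omega_k$ holds without its dependence on $\log k$. Doing so would remove $p_0$ from the $\tau^{-5}$ bound. The constants and the powers of the logarithms are not optimized, so the theorems describe rates and do not prescribe practical run sizes. The lower bound concerns random sampling with $p_0\geqslant Cn^2$. Fewer runs may suffice for very sparse simulators, or for designs whose runs share coordinates.

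\section*{Appendix}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Definitions and known results}

We use the theorem of Pr\'ekopa (1973): integrating a log-concave function over some of its variables gives a log-concave function of the others. Convex sets have null boundaries, so we may take them to be closed. Note that $\omega_k(q,\eta)\leqslant\eta$ and that $\omega_k(q,\eta)/\eta$ increases with $\eta$. Changing $q$ or $\eta$ by a bounded factor changes $\omega_k$ by a bounded factor.

Let $(B_t)_{0\leqslant t\leqslant1}$ be the canonical Brownian motion in $\R^k$, with filtration $(\F_t)$. A \emph{control} is a progressively measurable process $w$ in $\R^k$. Its displacement and energy are
\[
D_t=\int_0^tw_r\,dr,\qquad \En=\int_0^1|w_r|^2dr .
\]
Brownian scaling maps any time interval to $[0,1]$ and preserves the energy.

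For a closed convex set $K$ with $q=\gamma(K)>0$ and a random vector $d$, write
\[
q_t(y)=P(y+B_1-B_t\in K),\qquad \Ex(d)=\{B_1\in K,\ B_1+d\notin K\}.
\]
The function $q_t$ is log-concave. By the convexity of $K$,
\begin{equation}\label{split}
\Ex(d)\subset\bigcup_i\Ex(d_i)\quad\text{whenever $d$ is a convex combination of the $d_i$.}
\end{equation}

For $t<1$ put $u_t^K=\nabla\log q_t$. The Hessian of $\log q_t$ lies between $-(1-t)^{-1}I$ and $0$, so $u^K_t$ is Lipschitz. We use two standard facts (F\"ollmer 1985; Lehec 2013).
\begin{enumerate}
\item[(F1)] Brownian motion conditioned to end in $K$ is the solution of $dX_t=dW_t+u^K_t(X_t)dt$, $X_0=0$, where $W$ is a Brownian motion. Moreover $\frac12E\int_0^1|u_t^K(X_t)|^2dt=-\log\gamma(K)$.
\item[(F2)] For any adapted $v$, the law of $W_1+\int_0^1v_t\,dt$ has relative entropy at most $\frac12E\int_0^1|v_t|^2dt$ with respect to $\gamma$. If this law is carried by a set $G$, that entropy is at least $-\log\gamma(G)$.
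\end{enumerate}

\subsection{Lemmas}

In Lemmas \ref{l:couple}--\ref{l:energy}, $K\subset\R^k$ is closed and convex, and $q=\gamma(K)>0$.

\begin{lemma}\label{l:couple}
Let $L$ be closed and convex with $\gamma(L)>0$. There is a control such that $E(\En\mid B_1\in K)\leqslant8\delta(K,L)$ and $P\{\Ex(D_1)\}=\gamma(K)\gamma(L\setminus K)/\gamma(L)$.
\end{lemma}
\begin{proof}
For $t<1$ put $W_t=B_t-\int_0^tu^K_r(B_r)dr$, and let $X$ be the pathwise solution of $X_t=W_t+\int_0^tu_r^L(X_r)dr$. Then $w_t=u_t^L(X_t)-u_t^K(B_t)$ is a control, and $X_t=B_t+D_t$.

Now condition on $B_1\in K$. By (F1), $W$ is a Brownian motion and $X_1$ has law $\gamma(\cdot\mid L)$. This gives the second claim. Since $(B_1+X_1)/2\in(K+L)/2$, (F2) and the parallelogram law give, under the conditional measure,
\begin{align*}
-\log\gamma\Big(\frac{K+L}2\Big)&\leqslant\frac12E\int_0^1\Big|\frac{u^K_t(B_t)+u^L_t(X_t)}2\Big|^2dt\\
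&=-\frac12\log\gamma(K)-\frac12\log\gamma(L)-\frac18E\En .\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{l:static}
Let $Z\sim N(y,\sigma^2I)$, let $d$ be a fixed vector, and put $\xi=P(Z\in K,\ Z+d\notin K)$.
\begin{enumerate}
\item[(i)] We have $\xi\leqslant|d|/(2\sigma)$.
\item[(ii)] If $P(Z+\lambda d\in K)\geqslant\theta>0$ for some $\lambda\geqslant1$, then $\xi\leqslant\lambda^{-1}\log(1/\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
On each line parallel to $d$, the event is an interval of length at most $|d|$. This proves (i). For (ii), let $G(r)=P(Z+r'd\in K\text{ for some }r'\geqslant r)$. This function is log-concave by Pr\'ekopa's theorem, and $G(\lambda)\geqslant\theta$. Hence $G(1)\geqslant G(0)\theta^{1/\lambda}$. Convexity of $K$ gives $\xi\leqslant G(0)-G(1)\leqslant1-\theta^{1/\lambda}$, which implies (ii).
\end{proof}

\begin{lemma}\label{l:game}
If $q\geqslant3/4$ and $\En\leqslant s^2$ on every path, then $P\{\Ex(D_1)\}\leqslant3s$.
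\end{lemma}
\begin{proof}
We may assume $s\leqslant1/2$. Fix an integer $N$ and let $Z\sim N(0,I/N)$. Define functions on $\R^k\times\R^k\times[0,\infty)$ by $V_N(y,y',r)=\one_K(y)\one_K(y')$ and
\begin{equation}\label{dp}
V_i(y,y',r)=\inf_{|v|\leqslant1}E\,V_{i+1}\Big(y+Z,\ y'+Z+\frac{rv}{\sqrt N},\ r\sqrt{1-|v|^2}\Big).
\end{equation}
They are upper semicontinuous, and hence Borel. For fixed $v$, the argument of $V_{i+1}$ is linear in $(y,y',r,Z)$. An infimum of log-concave functions is log-concave. By Pr\'ekopa's theorem and induction, every $V_i$ is therefore jointly log-concave in $(y,y',r)$.

We next bound $V_0$ at $r=1/2$. Put $Q_i(y)=-\log E\exp\{-\one_K(y+B_1-B_{i/N})\}$. The Gibbs variational inequality gives $EQ_{i+1}(y+Z+h)\geqslant Q_i(y)-N|h|^2/2$ for every fixed $h$. Backward induction in \eqref{dp} then yields
\[
V_i(y,y',r)\geqslant q_{i/N}(y)+Q_i(y')-r^2/2-1 .
\]
As $Q_0(0)=-\log\{1-(1-e^{-1})q\}\geqslant0.64$, we get $V_0(0,0,1/2)\geqslant1/4$. Also $V_0(0,0,0)=q$. Log-concavity in $r$ gives
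\[
V_0(0,0,s)\geqslant q^{1-2s}4^{-2s}\geqslant q-3s .
\]

Define a delayed control $\tilde w$ as follows. It is zero on $[0,1/N)$, and on each later block of length $1/N$ it equals the average of $w$ over the previous block. Its energy is at most $s^2$, and its displacement satisfies $\tilde D_1=D_{1-1/N}$. Put $r_i=(s^2-\int_0^{i/N}|\tilde w_t|^2dt)^{1/2}$. Take $v=\tilde w_{i/N}/(r_i\sqrt N)$ in \eqref{dp}, with $v=0$ if $r_i=0$. This shows that $V_i(B_{i/N},B_{i/N}+\tilde D_{i/N},r_i)$ is a submartingale. Thus
\[
P(B_1\in K,\ B_1+D_{1-1/N}\in K)\geqslant V_0(0,0,s)\geqslant q-3s .
\]
Let $N\to\infty$. Since the complement of $K$ is open, Fatou's lemma completes the proof.
\end{proof}

\begin{lemma}\label{l:all}
If $0<s\leqslant1$ and $\En\leqslant s^2$ on every path, then $P\{\Ex(D_1)\}\leqslant192\,s\log^2(e/s)$.
\end{lemma}
\begin{proof}
Let $\phi(s)$ be the supremum of this probability over all $K$ and all such controls. The claim is trivial for $s\geqslant1/e$. Let $s<1/e$ and $\ell=\log(1/s)$. We shall prove
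\begin{equation}\label{rec}
\phi(s)\leqslant32s\ell^2+\tfrac34\phi(10s/9).
\end{equation}
The lemma then follows by induction on the number of multiplications by $10/9$ needed to reach $1/e$, because $32+\frac56\cdot192=192$.

If $q\leqslant s$ or $q\geqslant3/4$, the probability is at most $3s$. Otherwise consider $\alpha(t)=P\{q_t(B_t)\geqslant s\}$. It tends to $1$ as $t\to0$ and to $q$ as $t\to1$. It is continuous on $(0,1)$, because $q_t$ is analytic and nonconstant and so has null level sets. Choose $t$ with $\alpha(t)=3/4$. The set $K'=\{q_t\geqslant s\}$ is closed and convex.

The paths with $B_t\notin K'$ contribute at most $s$ to $P\{\Ex(D_1)\}$. For the others, \eqref{split} gives
\[
\Ex(D_1)\subset\Ex\big(\tfrac{10}9(D_1-D_t)\big)\cup\Ex(10D_t).
\]
By conditioning on $\F_t$ and scaling, the first event contributes at most $\frac34\phi(10s/9)$. The second contributes $E\xi$, where $\xi=\one_{K'}(B_t)P\{\Ex(10D_t)\mid\F_t\}$.

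Let $0<u\leqslant1$ and $\lambda=\ell/u$. By Lemma \ref{l:static}(ii), $\xi>u$ implies that $B_t\in K'$ and $B_t+10\lambda D_t\notin K'$. Lemma \ref{l:game}, applied to $K'$ on $[0,t]$, gives $P(\xi>u)\leqslant30s\ell/u$. Hence
\[
E\xi\leqslant s+\int_s^1\frac{30s\ell}{u}\,du=s+30s\ell^2 .
\]
Adding the three contributions proves \eqref{rec}.
\end{proof}

Lemma \ref{l:couple} controls the energy only on paths that end in $K$. To obtain the second term of $\omega_k$, we must show that a control gains little by concentrating its energy where $K$ is thin.

\begin{lemma}\label{l:thin}
Let $0<t<1$ and $A\in\F_t$. Let $d$ be $\F_t$-measurable, with $|d|\leqslant s\sqrt{1-t}$ on $A$. Then
\[
P\{A\cap\Ex(d)\}\leqslant4s\,\{\log(e/q)\,P(A\mid B_1\in K)\}^{1/2}.
\]
\end{lemma}
\begin{proof}
Put $\ell=\log(e/q)$, $Z=B_1-B_t$, and
\[
\rho(y,r)=\inf_{|v|\leqslant1}P\big(y+Z\in K,\ y+Z+r\sqrt{1-t}\,v\in K\big),\qquad r\geqslant0 .
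\]
As in Lemma \ref{l:game}, $\rho$ is upper semicontinuous and log-concave. We have $\rho(y,0)=q_t(y)$, and Lemma \ref{l:static}(i) gives $q_t(y)-r\leqslant\rho(y,r)\leqslant q_t(y)$. Thus $g=q_t(B_t)-\rho(B_t,s)$ lies in $[0,s]$, and $P\{A\cap\Ex(d)\}\leqslant E(g\one_A)$.

For $0<\theta\leqslant q/4$, let $G_\theta(r)=P\{\rho(B_t,r)\geqslant\theta\}$. This is log-concave in $r$ by Pr\'ekopa's theorem. Since $q_t(B_t)\leqslant1$ has mean $q$,
\[
G_\theta(q/4)\geqslant P\{q_t(B_t)\geqslant q/2\}\geqslant q/2 .
\]
For $s\leqslant q/4$ it follows that $G_\theta(s)\geqslant G_\theta(0)(q/2)^{4s/q}$, and so $G_\theta(0)-G_\theta(s)\leqslant4\ell s/q$. For $s>q/4$ the last inequality is trivial. Hence, for $0<h\leqslant q/4$,
\[
E\big[g\,\one\{q_t(B_t)\leqslant h\}\big]\leqslant\int_0^h\{G_\theta(0)-G_\theta(s)\}\,d\theta\leqslant4\ell sh/q .
\]
The bound $4\ell sh/q$ also holds for $h>q/4$, because $g\leqslant s$.

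Write $\pi=P(A\mid B_1\in K)$, so that $E\{q_t(B_t)\one_A\}=q\pi$. Markov's inequality gives $P\{A,\ q_t(B_t)>h\}\leqslant q\pi/h$. Therefore $E(g\one_A)\leqslant4\ell sh/q+sq\pi/h$ for all $h>0$. Take the infimum over $h$.
\end{proof}

\begin{lemma}\label{l:energy}
Suppose that a control has $\varepsilon^2=E(\En\mid B_1\in K)<\infty$, and let $\eta=P\{\Ex(D_1)\}$. Then $q\varepsilon^2\geqslant c\,\omega_k(q,\eta)$.
\end{lemma}
\begin{proof}
Assume $\eta>0$. Stop the control when its energy reaches $s^2$. Markov's inequality and Lemma \ref{l:all} give
\[
\eta\leqslant q\varepsilon^2/s^2+192\,s\log^2(e/s).
\]
For $s=c\eta/\log^2(e/\eta)$ with $c$ small, the last term is at most $\eta/2$. Thus $q\varepsilon^2\geqslant c\eta^3/\log^4(e/\eta)$.

It remains to show that $\varepsilon^2\geqslant c\eta^2/\Lambda^5$, where $\Lambda=\log(ek/\eta)$. We may assume $\varepsilon^2\leqslant\eta/4$. Stop the original control when its energy reaches $1$. The stopped control has $P\{\Ex(D_1)\}\geqslant3\eta/4$.

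Put $N=\lceil2\log_2(8k^{3/2}/\eta)\rceil$ and $t_i=1-2^{-i}$. For $1\leqslant i\leqslant N$, let $d_i$ and $\En_i$ be the displacement and the energy on $[t_{i-1},t_i]$. Let $d_*=D_1-D_{t_N}$. By \eqref{split},
\[
\Ex(D_1)\subset\Ex(2d_*)\cup\bigcup_{i=1}^N\Ex(2Nd_i).
\]
We have $|2d_*|\leqslant r=2^{1-N/2}$. So $2d_*$ is a convex combination of the $2k$ vectors of length $r\sqrt k$ along the coordinate axes. By \eqref{split} and Lemma \ref{l:static}(i), $P\{\Ex(2d_*)\}\leqslant k^{3/2}r\leqslant\eta/4$.

Next, $|2Nd_i|\leqslant R_i\sqrt{1-t_i}$, where $R_i=2N\En_i^{1/2}\leqslant2N$ is $\F_{t_i}$-measurable. Let $s_l=2^l\eta/(4N)$ and $J=\lceil\log_2(8N^2/\eta)\rceil$. Apply Lemma \ref{l:static}(i) on $\{R_i\leqslant s_0\}$, and Lemma \ref{l:thin} on $\{s_{l-1}<R_i\leqslant s_l\}$ for $1\leqslant l\leqslant J$. With the Cauchy--Schwarz inequality this gives
\[
P\{\Ex(2Nd_i)\}\leqslant s_0+8\big\{J\log(e/q)\,E(R_i^2\mid B_1\in K)\big\}^{1/2}.
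\]
Summing over $i$ and using Cauchy--Schwarz again, we obtain
\[
\eta/4\leqslant16N^{3/2}\{J\log(e/q)\}^{1/2}\varepsilon .
\]
Since $q\geqslant\eta$, each of $N$, $J$, and $\log(e/q)$ is at most $C\Lambda$.
\end{proof}

The last lemma is a routine application of Stein's method.

\begin{lemma}\label{l:stein}
Let $m:\R\to[0,1]$ be log-concave and $z\sim N(0,1)$. Put $q=Em(z)$, $a=E\{zm(z)\}$, and $b=E\{(1-z^2)m(z)\}$. Then $E|m(z)-q|\leqslant5(|a|+|b|)$.
\end{lemma}
\begin{proof}
The left side is at most $2q$, so assume $|a|<q$. By Gaussian convolution and a limit, we may take $m$ positive and smooth with bounded derivative. Let $\nu=m\gamma/q$, which has mean $\alpha=a/q$. For Lipschitz $F$, integration by parts gives
\[
\mathcal LF:=\int\{F'(z)-(z-\alpha)F(z)\}\,d\nu=\int F\,(\alpha-m'/m)\,d\nu .
\]
The function $\alpha-m'/m$ is nondecreasing and has $\nu$-mean zero. So $\mathcal LF\geqslant0$ for nondecreasing $F$. Applying this to $\|F'\|_\infty z\pm F(z)$ gives
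\[
|\mathcal LF|\leqslant\|F'\|_\infty\mathcal Lz=\|F'\|_\infty(b/q+\alpha^2).
\]
The solution of Stein's equation for an indicator has $\|F'\|_\infty\leqslant2$ (Chen, Goldstein, and Shao 2011, Lemma 2.4). Hence the total variation distance from $\nu$ to $N(\alpha,1)$ is at most $2(b/q+\alpha^2)$. The distance from $N(\alpha,1)$ to $\gamma$ is at most $|\alpha|/2$. Therefore $E|m(z)-q|\leqslant4b+4a^2/q+|a|\leqslant5(|a|+|b|)$.
\end{proof}

\subsection{Proofs of theorems}

\begin{proof}[Proof of Theorem \ref{th:bm}]
Write $\eta=\gamma(K\triangle L)$ and $\delta=\delta(K,L)$. Suppose first that $\gamma(L)\geqslant\gamma(K)/2$. Apply Lemma \ref{l:couple} with the two sets exchanged. The probability of exit from $L$ is $\gamma(L)\gamma(K\setminus L)/\gamma(K)\geqslant\eta/4$. Lemma \ref{l:energy} gives $8\gamma(L)\delta\geqslant c\,\omega_k(\gamma(L),\eta/4)$, which implies the claim.

Now let $\gamma(L)<\gamma(K)/2$. As $\omega_k(\gamma(K),\eta)\leqslant\eta\leqslant2\gamma(K)$, we may assume $\delta\leqslant1/10$. Put $L_\lambda=(1-\lambda)K+\lambda L$ and
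\[
g(\lambda)=\log\gamma(L_\lambda)-(1-\lambda)\log\gamma(K)-\lambda\log\gamma(L).
\]
The function $g$ is concave, with $g(0)=g(1)=0$ and $g(1/2)=\delta$. Thus $0\leqslant g\leqslant2\delta$ on $[0,1]$. Choose $\lambda$ so that $\{\gamma(L)/\gamma(K)\}^\lambda=1/2$. Then $1/2\leqslant\gamma(L_\lambda)/\gamma(K)\leqslant0.62$, and hence $\gamma(K\triangle L_\lambda)\geqslant\eta/6$. Moreover $\delta(K,L_\lambda)=g(\lambda/2)-g(\lambda)/2\leqslant2\delta$. Apply the first case to $K$ and $L_\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:faith}]
We may assume $K\subset\R^k$, $j\leqslant k$, $q=\gamma(K)>0$, and $I=I_j(K)>0$. Let $K_z$ be the set of points of $\R^k$ that lie in $K$ after their $j$th coordinate is set to $z$. These sets are convex, and $(K_z+K_{z'})/2\subset K_{(z+z')/2}$. The function $m(z)=\gamma(K_z)$ is log-concave.

For independent standard normal $z$ and $z'$, put $\zeta=\gamma(K_z\triangle K_{z'})$ and
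\[
U=|m(z)-q|+|m(z')-q|+|m((z+z')/2)-q| .
\]
Then $E\zeta=I$. The density of $(z+z')/2$ is at most $\sqrt2$ times that of $z$. So Lemma \ref{l:stein} gives $EU\leqslant20(|a_j(K)|+|b_j(K)|)$.

We claim that $U\geqslant c\,\omega_k(q,\zeta)$. If $U>q/2$, this follows from $\zeta\leqslant2q+U\leqslant5U$. If $U\leqslant q/2$, then $m(z)$ and $m(z')$ lie in $[q/2,3q/2]$, and
\[
\delta(K_z,K_{z'})\leqslant\log\frac{q+U}{q-U}\leqslant\frac{4U}q .
\]
In this case the claim follows from Theorem \ref{th:bm}.

Finally, $E(\zeta\one\{\zeta\geqslant I/2\})\geqslant I/2$. Since $\omega_k(q,\eta)/\eta$ increases with $\eta$, we get $E\omega_k(q,\zeta)\geqslant\omega_k(q,I/2)\geqslant c\,\omega_k(q,I)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:up}]
Let $(\x,y)$ be one observation, possibly contaminated. Extend $a_j$ and $b_j$ to events $A$ by using $\one_A$ in place of $\one_K(\x)$. Define
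\[
S_j=\sup_A\frac{|a_j(A)|+|b_j(A)|}{\{\tau+P(A)\}^{1/2}},
\]
where $A$ ranges over the events $\{y\leqslant t\}$ and $\{y>t\}$. Let $U$ be the randomized probability integral transform of $y$, which is uniform on $(0,1)$. These events are initial intervals for $U$ or for $1-U$. We treat $U$ below; the argument for $1-U$ is identical. Write $\ell=\log(e/\tau)$.

\emph{Step 1: important inputs have large scores.} Let $I_j(f)\geqslant\tau$. Assumption \ref{as:uni} gives a convex set $K$, of the form $\{f>t\}$ or $\{f\leqslant t\}$, with $I_j(K)\geqslant\tau/2$. Then $\gamma(K)\geqslant\tau/4$, and Theorem \ref{th:faith} yields
\[
S_j\geqslant c\max\big\{\tau^3\ell^{-4},\ \tau^{5/2}\log^{-5}(ep_0/\tau)\big\}\geqslant\lambda:=c\,\ell H^{-1/2}.
\]
Contamination halves $a_j$ and $b_j$, while the denominator of $S_j$ remains at most $\sqrt2$. The first term of the maximum is therefore still a lower bound, and $S_j\geqslant\lambda$ with the stated $H$.

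\emph{Step 2: few inputs have large scores.} A linear combination of the variables $x_j$ and $1-x_j^2$, with a coefficient vector of unit length, has $L_4$ norm at most $C$. H\"older's inequality gives, for every event $A$,
\[
\sum_j\{a_j(A)^2+b_j(A)^2\}\leqslant CP(A)^{3/2}.
\]
If $2^{-r-1}<u\leqslant2^{-r}$, then $[0,u)$ is a disjoint union of dyadic subintervals of $[0,2^{-r})$, with at most one of each length $2^{-l}$, $l\geqslant r$. There are $2^{l-r}$ possible intervals of that length. Bound the maximum over them by the root of the sum of squares, and apply Minkowski's inequality. This gives
\[
\Big(\sum_jS_j^2\Big)^{1/2}\leqslant C\sum_{r\geqslant0}2^{r/2}\sum_{l\geqslant r}\big(2^{l-r}2^{-3l/2}\big)^{1/2}\leqslant C .
\]
Also $S_j=0$ if $f$ does not depend on $x_j$. Hence at most $\min(p_0,CH)$ inputs have $S_j\geqslant\lambda/8$.

\emph{Step 3: estimation.} Let $h$ be the constant $1$, or the positive or negative part of $x_j$ or of $1-x_j^2$. Splitting at $h=C\ell$ and using the Gaussian tail gives
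\[
E(\one\{U\leqslant u\}h^r)\leqslant r!\,(C\ell)^r(u+\tau),\qquad r\geqslant2 .
\]
Put $\Lambda=\log(enp/\beta)$. Since $\log H\leqslant C\ell$, the condition on $n$ makes $H\Lambda/n$ smaller than any prescribed absolute constant. In particular $\Lambda/n\leqslant\tau$.

Apply Bernstein's inequality and a union bound over all $h$ and all $u\in\{0,n^{-2},2n^{-2},\ldots,1\}$. With probability at least $1-\beta$, the sample mean of $\one\{U\leqslant u\}h$ is within $C\ell\{(u+\tau)\Lambda/n\}^{1/2}$ of its expectation in all these cases. Both quantities are monotone in $u$, and the expectation changes by at most $C/n$ between grid points. So the bound extends to all $u$.

Put $\varepsilon=C\ell(\Lambda/n)^{1/2}$, which is at most $\min(\lambda/10,\sqrt\tau/2)$. On the event just described, the square of each denominator in \eqref{score} is within a factor $2$ of its population value. It follows that, for all $j$,
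\[
(S_j-\varepsilon)/2\leqslant\widehat S_j\leqslant2(S_j+\varepsilon).
\]
If $I_j(f)\geqslant\tau$, then $\widehat S_j\geqslant0.45\lambda$ by Step 1. Any input $i$ with $\widehat S_i\geqslant\widehat S_j$ then has $S_i\geqslant\lambda/8$. By Step 2 there are at most $M$ such inputs, so $j\in\Ah$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
Let $k=\lfloor p_0/2\rfloor$ and $\mathbf z=(x_1,\ldots,x_k)'$. Draw $\mathbf u\sim N(0,I_k/k)$ and, independently, an index $J$ uniform on $\{k+1,\ldots,p\}$. For $0<h\leqslant1$ define
\[
f(\x)=\one\{|\mathbf u'\mathbf z+hx_J|\leqslant h\}.
\]
This function satisfies Assumption \ref{as:uni}. Resampling $x_J$ changes its value if $|\mathbf u'\mathbf z|\leqslant h/2$, the old value of $x_J$ lies in $[-1/2,1/2]$, and the new value exceeds $2$. Hence $I_J(f)\geqslant c_1h$ whenever $1/2\leqslant|\mathbf u|\leqslant2$, where $c_1>0$ is an absolute constant. Take $h=\tau/c_1$.

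Given the design, the vector $(\mathbf u'\mathbf z_i)_{i\leqslant n}$ has law $N(0,\Sigma)$, where $\Sigma_{ii'}=\mathbf z_i'\mathbf z_{i'}/k$. Define an ideal experiment by replacing this vector with an independent $N(0,I_n)$ vector. The total variation distance between the two normal laws is at most $2\|\Sigma-I_n\|_F$. This follows from Pinsker's inequality if the Frobenius norm is at most $1/2$, and is trivial otherwise. We have $E\|\Sigma-I_n\|_F^2=n(n+1)/k$. Since $p_0\geqslant Cn^2$, the joint laws of $J$ and the data in the two experiments are within distance $1/8$.

In the ideal experiment the runs are independent given $J$, and $y_i$ is Bernoulli with mean $m(x_{iJ})$, where $m(z)=\gamma([-h-hz,\,h-hz])$. The function $m$ is even and $|m''|\leqslant h^3$. Thus $|m(z)-m(0)|\leqslant h^3z^2/2$. Also $m(0)\{1-m(0)\}\geqslant ch$.

Let $P$ be the law of the ideal experiment. Let $Q$ be the law under which the outputs are instead Bernoulli with mean $m(0)$, independently of everything else. Bounding the Kullback--Leibler divergence of each run by its $\chi^2$ divergence gives
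\[
\mathrm{KL}(P\|Q)\leqslant n\,\frac{E\{m(x_1)-m(0)\}^2}{m(0)\{1-m(0)\}}\leqslant Cnh^5 .
\]
Under $Q$ the selected set $\Ah$ is independent of $J$, so $Q(J\in\Ah)\leqslant2M/p$. The data processing inequality gives
\[
P(J\in\Ah)\leqslant\frac{Cnh^5+\log2}{\log\{p/(2M)\}}\leqslant\frac14 .
\]
In the real experiment, $J$ is therefore discarded with probability at least $5/8$. As $k$ is large, $1/2\leqslant|\mathbf u|\leqslant2$ holds with probability at least $7/8$. So there are a fixed $\mathbf u$ in this range and a fixed $J$ for which $J$ is discarded with probability at least $1/2$.

For contaminated runs, $m$ is replaced by $1/4+m/2$. The denominator in the $\chi^2$ bound is then at least $3/16$, so the divergence is at most $Cnh^6$. The rest of the proof is unchanged.
\end{proof}

\section*{References}
\begin{description}
\item{} Ball, K. (1993), ``The Reverse Isoperimetric Problem for Gaussian Measure,'' \textit{Discrete and Computational Geometry}, 10, 411--420.
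\item{} Borell, C. (2000), ``Diffusion Equations and Geometric Inequalities,'' \textit{Potential Analysis}, 12, 49--71.
\item{} B\"or\"oczky, K. J., and De, A. (2021), ``Stability of the Pr\'ekopa--Leindler Inequality for Log-Concave Functions,'' \textit{Advances in Mathematics}, 386, 107810.
\item{} Chen, L. H. Y., Goldstein, L., and Shao, Q.-M. (2011), \textit{Normal Approximation by Stein's Method}, Springer.
\item{} Comminges, L., and Dalalyan, A. S. (2012), ``Tight Conditions for Consistency of Variable Selection in the Context of High Dimensionality,'' \textit{The Annals of Statistics}, 40, 2667--2696.
\item{} Cook, R. D., and Weisberg, S. (1991), Comment on ``Sliced Inverse Regression for Dimension Reduction,'' \textit{Journal of the American Statistical Association}, 86, 328--332.
\item{} Courtade, T. A., and Fathi, M. (2020), ``Stability of the Bakry--\'Emery Theorem on $\R^n$,'' \textit{Journal of Functional Analysis}, 279, 108523.
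\item{} De, A., Nadimpalli, S., and Servedio, R. A. (2022), ``Convex Influences,'' \textit{Innovations in Theoretical Computer Science}, arXiv:2109.03107.
\item{} Eldan, R., and Mikulincer, D. (2020), ``Stability of the Shannon--Stam Inequality via the F\"ollmer Process,'' \textit{Probability Theory and Related Fields}, 177, 891--922.
\item{} Figalli, A., van Hintum, P., and Tiba, M. (2025), ``Sharp Quantitative Stability for the Pr\'ekopa--Leindler and Borell--Brascamp--Lieb Inequalities,'' arXiv preprint.
\item{} F\"ollmer, H. (1985), ``An Entropy Approach to the Time Reversal of Diffusion Processes,'' in \textit{Stochastic Differential Systems: Filtering and Control}, Springer, 156--163.
\item{} Gamarnik, D., and Gaudio, J. (2019), ``Sparse High-Dimensional Isotonic Regression,'' arXiv:1907.01715.
\item{} Jiang, B., and Liu, J. S. (2014), ``Variable Selection for General Index Models via Sliced Inverse Regression,'' \textit{The Annals of Statistics}, 42, 1751--1786.
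\item{} Lehec, J. (2013), ``Representation Formula for the Entropy and Functional Inequalities,'' \textit{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 49, 885--899.
\item{} Li, C., Chen, D., and Xiong, S. (2020), ``Linear Screening for High-Dimensional Computer Experiments,'' arXiv:2006.07640.
\item{} Li, K.-C. (1991), ``Sliced Inverse Regression for Dimension Reduction,'' \textit{Journal of the American Statistical Association}, 86, 316--327.
\item{} Morris, M. D. (1991), ``Factorial Sampling Plans for Preliminary Computational Experiments,'' \textit{Technometrics}, 33, 161--174.
\item{} Nazarov, F. (2003), ``On the Maximal Perimeter of a Convex Set in $\R^n$ with Respect to a Gaussian Measure,'' in \textit{Geometric Aspects of Functional Analysis}, Springer, 169--187.
\item{} Pr\'ekopa, A. (1973), ``On Logarithmic Concave Measures and Functions,'' \textit{Acta Scientiarum Mathematicarum}, 34, 335--343.
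\item{} van Handel, R. (2018), ``The Borell--Ehrhard Game,'' \textit{Probability Theory and Related Fields}, 170, 555--585.
\item{} Vempala, S. (2010), ``Learning Convex Concepts from Gaussian Distributions with PCA,'' \textit{IEEE Symposium on Foundations of Computer Science}, 124--130.
\item{} Xu, M., Chen, M., and Lafferty, J. (2016), ``Faithful Variable Screening for High-Dimensional Convex Regression,'' \textit{The Annals of Statistics}, 44, 2624--2660.
\item{} Yu, W.-Y., and Joseph, V. R. (2026), ``Space-Filling One-Factor-At-A-Time Designs,'' arXiv:2606.02533.
\item{} Zhu, L.-P., Li, L., Li, R., and Zhu, L.-X. (2011), ``Model-Free Feature Screening for Ultrahigh-Dimensional Data,'' \textit{Journal of the American Statistical Association}, 106, 1464--1475.
\end{description}
\end{document}
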